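\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\large\bf Local Convergence and Instability of Projected Alternating Least Squares in Nonnegative Matrix Factorization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The projected alternating least-squares algorithm for nonnegative matrix factorization, known in MATLAB as {\tt 'als'}, solves two unconstrained least-squares problems in turn and replaces negative entries with zeros. It is not a descent method, so the usual convergence theory does not apply to it. We prove that, in every rank, it converges locally and linearly to an exact factorization under a moment condition on both factors: the components are bounded and nearly uncorrelated, each has a positive fraction of zeros, and on the zero set of any one component the others nearly keep their means and covariances. Standard random factors with independent entries satisfy this condition with high probability once the dimensions exceed a polynomial in the rank, and they need not be sparse. The rate does not depend on the weights of the components. Under small noise, the iterates approach the factors up to scaling and an error proportional to the spectral norm of the noise. Without the moment condition, ranks two and three differ. For data of rank two and almost every starting point, the algorithm either loses a component in its first step or converges linearly to an exact factorization. In rank three it can lose a component from starting points arbitrarily close to an exact factorization, and a unique exact factorization can be unstable even under Krasnosel'ski\u\i--Mann averaging. Finally, a limit whose left factor has full rank and pairwise overlapping columns is a stationary point only if the whole gradient vanishes there.

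\medskip\hrule

\section{Introduction}\label{sec:1}
Given $V\in\RR_+^{M\times N}$ and $R<\min\{M,N\}$, nonnegative matrix factorization (NMF) \cite{lee,paatero} is the problem
\begin{align}\label{nmf}
\text{minimize } f(W,H):=\frac12\nF{V-WH}^2
\text{ over } C:=\RR_+^{M\times R}\times\RR_+^{R\times N}.
\end{align}
Its stationary points form the solution set $\mathrm{VI}(C,\nabla f)$ of a nonmonotone variational inequality.

One of the simplest methods for \eqref{nmf} is the {\em projected alternating least-squares algorithm} (ALS) \cite{berry,langville},
\begin{align}\label{als}
H_{n+1}:=\left[W_n^\dagger V\right]_+,\qquad
W_{n+1}:=\left[VH_{n+1}^\dagger\right]_+,
\end{align}
where $\dagger$ denotes the pseudoinverse and $[\cdot]_+$ replaces negative entries with zeros. It should be distinguished from alternating {\em nonnegative} least squares \cite{kim,lin}, which solves the constrained subproblems. That method and the projected gradient methods \cite{bolte,lin} decrease $f$, and their analyses depend on this. The clipping in \eqref{als} can increase $f$.

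What is known about \eqref{als} is largely empirical. Langville et al.\ \cite[Subsection 3.3.3]{langville} find it fast and effective and note that the convergence proofs for the constrained method do not cover it. Gillis \cite[Subsection 3.1.3]{gillis} reports that it usually fails to converge, especially on dense data, although it is useful on sparse data. Iiduka and Nishino \cite{iiduka} cite the lack of a convergence analysis as a motivation for their Krasnosel'ski\u\i--Mann algorithm. In their experiments ALS is often the fastest method, yet on one matrix it sometimes finds an exact factorization and sometimes loses rank \cite[Subsection 4.3]{iiduka}. This raises three questions. When does ALS converge? Can it lose rank even from an excellent starting point? When it converges, does it solve the variational inequality?

Our main result, Theorem \ref{thm:main}, concerns the first question. It gives local linear convergence of the unmodified iteration \eqref{als}, in every rank, to exact factorizations whose factors satisfy an explicit moment condition (Definition \ref{def:adm}). It also gives an error bound under small noise. The condition holds for large random factors with independent entries and an atom at zero (Proposition \ref{prop:random}). We know of no published convergence theorem for \eqref{als} in this setting, where clipping remains active arbitrarily close to the solution.

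The difficulty is that the two half-steps are least-squares corrections in two different norms, given by the Gram matrices of the two factors. For dense nonnegative factors these matrices are far from diagonal, even when the entries are independent. We show that, under the moment condition, both linearized half-steps decrease a third norm, obtained from the {\em centered} Gram matrices (Proposition \ref{prop:fejer}). The proof uses nonnegativity in an essential way.

For the second question we drop the moment condition. If $R=2$ and $V$ has rank two, then, for almost every starting point, rank is lost in the first step or never, and in the latter case ALS converges linearly to an exact factorization (Theorem \ref{thm:two}). If $R=3$, rank can be lost from starting points arbitrarily close to an exact factorization. Moreover, uniqueness of the factorization does not ensure stability, even with Krasnosel'ski\u\i--Mann averaging (Theorem \ref{thm:three}).

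The answer to the third question is essentially negative. A limit whose left factor has full rank and pairwise overlapping columns solves the variational inequality only if it is stationary for the {\em unconstrained} problem. For almost every $V$, the same restriction applies to all full-rank limits when $R=2$, and to full-rank limits with a scattered right factor in general (Theorem \ref{thm:vi}).

Section \ref{sec:2} studies the mappings that describe one half-step to first order. Section \ref{sec:3} states and proves Theorems \ref{thm:main} and \ref{thm:vi}. Section \ref{sec:4} treats ranks two and three, and Section \ref{sec:5} lists what remains open.

\section{Mathematical preliminaries}\label{sec:2}
\subsection{Notation and definitions}\label{subsec:2.1}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $X\bullet Y$ for the Frobenius inner product, and $e_k$ for the $k$th coordinate vector. Put $I_k:=I-e_ke_k^\top$ and $[X]_-:=[-X]_+$. Inequalities between matrices are entrywise. A {\em scaling} is a diagonal matrix with positive diagonal entries. For matrices $W$ and $A$ of the same size with $M$ rows, let
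\[
d(W,A):=M^{-1/2}\inf\{\nF{WS-A}\colon S\text{ is a scaling}\}.
\]
The gradients of $f$ are $\nabla_Wf=(WH-V)H^\top$ and $\nabla_Hf=W^\top(WH-V)$. A point $(W,H)\in C$ belongs to $\mathrm{VI}(C,\nabla f)$ if and only if
\begin{align}\label{kkt}
\nabla_Wf\ge0,\quad\nabla_Hf\ge0,\quad W\bullet\nabla_Wf=H\bullet\nabla_Hf=0.
\end{align}
If $\nabla f(W,H)=0$, then $WH$ and $V-WH$ have orthogonal column spaces and orthogonal row spaces. In that case $WH$ is a sum of terms of a singular value decomposition of $V$.

\subsection{Mappings generated by clipping}\label{subsec:2.2}
Let $R\ge2$ and $B\in\RR_+^{R\times N}$. Let $x$ be a column of $B$ chosen uniformly at random, so that all expectations below are finite averages. Put $m:=\EE x$ and $q_k:=\PP(x_k=0)$. A subscript $k$ on $\EE$, $\Var$, or $\Cov$ means conditioning on $x_k=0$.

\begin{defn}\label{def:adm}
Let $K\ge2$, $\delta\ge0$, and $\tau\in(0,1]$. The matrix $B$ is {\em $(K,\delta,\tau)$-admissible} if, for every $k$,
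\begin{enumerate}
\item[{\em (A1)}] $\Var(x_k)=1$, $x_k\le K$, $q_k\ge1/K$, and $\PP(0<x_k<\tau)\le\delta$;
\item[{\em (A2)}] $\|\Cov(x)-I\|\le\delta$;
\item[{\em (A3)}] $\|\EE_kx-I_km\|\le\delta$ and $\|\Cov_k(x)-I_k\|\le\delta$.
\end{enumerate}
\end{defn}

Unit variance is a normalization. Given it, (A2) and (A3) hold with $\delta=0$ when any three coordinates of $x$ are independent. Set
\[
L:=K\sqrt R,\qquad\gamma:=10^{-5}K^{-9}R^{-3}.
\]
Throughout this subsection $B$ is admissible and $\delta\le1/(16L^2)$. We have $\|x\|\le L$. The inequalities $1\le\EE x_k^2\le Km_k$, $\EE x_k^2\le K^2(1-q_k)$, and $m_k^2\le(1-q_k)\EE x_k^2$ give
\begin{align}\label{basic}
1/K\le m_k\le K,\qquad 1-q_k\ge K^{-2},\qquad q_k(1+m_k^2)\le1.
\end{align}

Fix $k$, and let $y\in\RR^R$ have $k$th entry zero. With $s:=y^\top x$ and $u:=\EE_kx$, define
\begin{align}\label{T}
\begin{split}
&\phi_k(y):=q_k\EE_k\left([s]_+x\right),\qquad v_k(y):=\Var_k([s]_+)^{1/2},\\
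&T_k(y):=y-\phi_k(y)+\frac{u^\top\phi_k(y)}{1+m_k^2+\|u\|^2}\,u.
\end{split}
\end{align}
The $k$th entry of $T_k(y)$ is zero. The mapping $\phi_k$ is $L^2$-Lipschitz, so $T_k$ is $2L^2$-Lipschitz. Lemma \ref{lem:half} will show that, up to a small error, $T_k$ describes what clipping does to a perturbation of the $k$th row of $B$ by the other rows.

\begin{prop}\label{prop:fejer}
$\|T_k(y)\|^2\le\|y\|^2-v_k(y)^2/(2K)$.
\end{prop}

{\em Proof:}
Write $q,\phi,v$ for $q_k,\phi_k(y),v_k(y)$, and put
\begin{gather*}
a:=1+m_k^2,\quad b:=\|u\|^2,\quad\mu:=\EE_k[s]_+,\quad\nu:=\EE_k[s]_-,\\
g:=q\Cov_k([s]_+,x),\quad\omega:=\frac{u^\top\phi}{a+b},\quad\theta:=q\mu-\omega.
\end{gather*}
Then $\phi=g+q\mu u$ and $T_k(y)=y-g-\theta u$. Since $\Cov_k([s]_+,[s]_-)=-\mu\nu$, we have
\[
y^\top u=\mu-\nu,\qquad y^\top g=q(v^2+\mu\nu),\qquad u^\top g=aq\mu-(a+b)\theta.
\]
Expanding the square and substituting these three identities gives
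\begin{align}\label{identity}
\|y\|^2-\|T_k(y)\|^2=2qv^2-\|g\|^2+2\nu\omega+2(1-aq)\mu\theta+(2a+b)\theta^2.
\end{align}
The vectors $u$ and $\phi$ are nonnegative, so $\nu\omega\ge0$. By \eqref{basic}, $q\le aq\le1$. Moreover,
\[
aq(a+b)\mu\theta=aq\mu\left(aq\mu-u^\top g\right)\ge-\frac{(u^\top g)^2}{4}\ge-\frac{b\|g\|^2}{4},
\]
so $\mu\theta\ge-\|g\|^2/(4aq)$. The right-hand side of \eqref{identity} is therefore at least
\[
2qv^2-\frac{1+aq}{2aq}\|g\|^2\ge2qv^2-\frac{\|g\|^2}{q}.
\]
Finally, (A3) gives $\|g\|^2=q\Cov_k([s]_+,g^\top x)\le qv\sqrt{1+\delta}\,\|g\|$. The decrease is thus at least $(1-\delta)qv^2\ge v^2/(2K)$. $\Box$

\medskip
The decrease can be zero, for example when $y\le0$. The next proposition shows that it can be small only when $m^\top y$ is negative.

\begin{prop}\label{prop:mean}
$\max\{m^\top y,\,m^\top T_k(y)\}\le6Lv_k(y)-\|y\|/(16L)$.
\end{prop}

{\em Proof:}
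By positive homogeneity we may take $\|y\|=1$. Keep the notation above and put $\sigma^2:=\Var_k(s)\ge1/2$. We claim that
\begin{align}\label{mean}
u^\top y=\mu-\nu\le6Lv-\frac1{8L}.
\end{align}
If $v>\sigma/2$, then $6Lv\ge2L$, and \eqref{mean} follows from $|s|\le L$. If $v\le\sigma/2$, the standard deviation of $[s]_-$ lies between $\sigma/2$ and $\sigma$. Hence $\sigma^2/4\le\EE_k[s]_-^2\le L\nu$ and $\mu\nu=-\Cov_k([s]_+,[s]_-)\le v\sigma$. It follows that $\nu\ge1/(8L)$ and $\mu\le4Lv/\sigma\le6Lv$, which proves \eqref{mean}.

Next, $u^\top T_k(y)=u^\top y-a\omega\le u^\top y$. Both $y$ and $T_k(y)$ have norm at most one and $k$th entry zero. By (A3), replacing $u$ with $m$ changes either inner product by at most $\delta\le1/(16L)$. $\Box$

\medskip
Let $F$ be an $R\times R$ matrix with zero diagonal and rows $y_1^\top,\dots,y_R^\top$. Define $\cS_B(F)$ to be the matrix whose $k$th {\em column} is $-T_k(y_k)$. It also has zero diagonal, and $\nF{\cS_B(F)}\le\nF F$ by Proposition \ref{prop:fejer}.

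\begin{prop}\label{prop:contract}
Let $A^\top$ and $B$ be $(K,\delta,\tau)$-admissible with $\delta\le1/(16L^2)$. Let $p$ be the largest fraction of nonzero entries in a column of $A$ or a row of $B$. There is an absolute constant $c_1$ such that, for every $F$ with zero diagonal,
\[
\nF{\cS_{A^\top}(\cS_B(F))}\le\rho_0\nF F,\qquad\rho_0:=\min\{1-\gamma,\ c_1pR\}.
\]
\end{prop}

{\em Proof:}
Put $F':=\cS_B(F)$ and $F'':=\cS_{A^\top}(F')$, and let $m'$ be the mean column of $A^\top$. Let $v_k:=v_k(y_k)$, and let $v_k'$ be the corresponding quantity for $A^\top$ and the $k$th row of $F'$. Apply Proposition \ref{prop:mean} for $B$ to the rows of $F$, and for $A^\top$ to the rows of $F'$. Together with \eqref{basic}, this gives
\[
-m^\top F'm'\le6LK\sum_kv_k-\frac1{16LK}\sum_k\|y_k\|,\qquad
m^\top F'm'\le6LK\sum_kv_k'.
\]
Adding the two inequalities yields $\nF F\le96L^2K^2\sum_k(v_k+v_k')$. By Proposition \ref{prop:fejer} and the Cauchy--Schwarz inequality,
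\[
\nF F^2-\nF{F''}^2\ge\frac1{2K}\sum_k\left(v_k^2+v_k'^2\right)\ge\frac{\nF F^2}{36864K^9R^3}\ge2\gamma\nF F^2.
\]
This proves the first bound.

For the second we may assume $pR\le1/2$. By \eqref{basic}, $m_k^2\le2p$ and $\delta\le p$, so $\|u\|^2=O(pR)$. Thus $\EE_kxx^\top$ has diagonal part $\Sigma_1=I_k+O(pR)$ and off-diagonal part $\Sigma_2=O(pR)$ in the spectral norm. For a vector $y$ as in \eqref{T}, with entries $y^{(i)}$, we have
\[
\left|[s]_+-[y^{(l)}]_+x_l\right|\le\sum_{i\ne l}|y^{(i)}|x_i.
\]
Multiplying by $x_l$ and averaging gives $|\phi_k(y)/q_k-\Sigma_1[y]_+|\le\Sigma_2|y|$ entrywise. Hence $\|T_k(y)+[y]_-\|=O(pR)\|y\|$. Up to errors of norm $O(pR)\nF F$, the matrix $F'$ therefore equals $[F]_-^\top\ge0$, and $F''$ equals $[F']_-^\top$. So $\nF{F''}=O(pR)\nF F$. $\Box$

\section{Alternating least-squares algorithm}\label{sec:3}
We study Algorithm \ref{algo} in exact arithmetic and without a stopping rule.

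\begin{algorithm}
\caption{Projected alternating least squares}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $V\in\RR^{M\times N}$, $W_0\in\RR_+^{M\times R}$
\FOR{$n=0,1,2,\dots$}
\STATE $H_{n+1}:=[W_n^\dagger V]_+$
\STATE $W_{n+1}:=[VH_{n+1}^\dagger]_+$
\ENDFOR
\end{algorithmic}
\end{algorithm}

While the iterates have rank $R$, replacing $W_0$ with $W_0S$ for a scaling $S$ replaces $(W_n,H_n)$ with $(W_nS,S^{-1}H_n)$. Multiplying $V$ by a positive number multiplies every $H_n$ by that number. A zero column of $W_n$ or a zero row of $H_n$ persists in all later iterates.

In what follows, $c_0$ is a sufficiently large absolute constant, fixed in Subsection \ref{subsec:3.1}.

\begin{assum}\label{assum}
$V=A\Gamma B+\Xi$, where $A^\top\in\RR_+^{R\times M}$ and $B\in\RR_+^{R\times N}$ are $(K,\delta,\tau)$-admissible with $\delta\le(KR)^{-c_0}$, and $\Gamma$ is a scaling with diagonal entries in $[1/\chi,1]$.
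\end{assum}

The matrix $\Gamma$ holds the weights of the components, and $\Xi$ is arbitrary noise. With $p$ as in Proposition \ref{prop:contract}, put
\[
\eta:=\frac{\|\Xi\|}{\sqrt{MN}},\qquad\Lambda:=(KR\chi)^{c_0},\qquad\rho:=\min\left\{1-\frac\gamma2,\ c_0pR\right\}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{assum} holds and that $d(W_0,A)+\eta\le\tau\Lambda^{-2}$. Then all iterates of Algorithm \ref{algo} have rank $R$ and, for all $n\ge1$,
\[
d(W_n,A)+d(H_n^\top,B^\top)+\frac{\nF{W_nH_n-A\Gamma B}}{\sqrt{MN}}
\le\Lambda\left(\rho^nd(W_0,A)+\eta\right).
\]
If $\Xi=0$, there is a scaling $S$ such that $(W_n,H_n)=(AS,S^{-1}\Gamma B)+O(\rho^n)$.
\end{thm}

For given $K,R,\chi$, and $\tau$, the size of the neighborhood does not depend on $M$ or $N$. The rate does not depend on $\Gamma$, and it is $O(pR)$ for sparse factors. The noise enters only through its spectral norm. For instance, independent, centered, uniformly bounded entries give $\eta=O(M^{-1/2}+N^{-1/2})$ with high probability \cite[Theorem 4.4.5]{vershynin}.

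The next proposition supplies factors that satisfy Assumption \ref{assum}.

\begin{prop}\label{prop:random}
Let $B\in\RR_+^{R\times N}$ have independent entries, identically distributed within each row. Suppose that each law has variance one, support in $[0,K/2]$, mass at least $2/K$ at zero, and mass at most $Kt$ on $(0,t)$ for every $t>0$. Let $\delta:=(KR)^{-c_0}$ and $\alpha\in(0,1)$. There is an absolute constant $c$ such that, if $N\ge(KR)^c\log(2/\alpha)$, then with probability at least $1-\alpha$ the rows of $B$ can be multiplied by numbers in $[1/2,2]$ to make it $(K,\delta,\delta/(4K))$-admissible.
\end{prop}

{\em Proof:}
Put $\tau:=\delta/(4K)$. Consider the sample means of $x_i$, of $x_ix_j$, of the indicator of $0<x_k<2\tau$, and of the products of $1$, $x_i$, and $x_ix_j$ with the indicator of $x_k=0$. These are $O(R^3)$ averages of independent variables with values in $[0,K^2]$. By Hoeffding's inequality \cite[Theorem 2.2.6]{vershynin}, they all lie within $t$ of their expectations, except with probability $O(R^3)\exp(-2Nt^2/K^4)$.

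By independence, the underlying laws satisfy (A2) and (A3) with error zero. They satisfy the inequalities in (A1) with room to spare, since $(0,2\tau)$ has mass at most $\delta/2$. For small $t$, conditioning and normalizing the sample variances involve only denominators of size at least $1/K$. The resulting errors are thus at most $(KR)^{O(1)}t$. Take $t$ to be a sufficiently high power of $1/(KR)$. $\Box$

\medskip
For example, let the entries of both factors be zero with a fixed probability $q\in(0,1)$ and uniform on $[0,1]$ otherwise. After normalization this model is covered with $K$ depending only on $q$, however small $q$ is.

The closest earlier guarantees that we know concern other algorithms. Li, Liang, and Risteski \cite{llr} prove recovery from a warm start, for independent nonnegative weights, by a method that decodes with a left inverse and a shifted rectifier and then updates the features incrementally. Li and Liang \cite{ll} allow correlated weights and use thresholding and gradient steps. Agarwal et al.\ \cite{agarwal} prove local convergence of alternating minimization for sparse dictionary learning. The warm-start, generative-model viewpoint here comes from those works. They allow a more general left factor. Theorem \ref{thm:main} instead treats \eqref{als} itself, in which both factors are clipped and there is no threshold or step size to choose.

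For noisy data, Theorem \ref{thm:main} asserts neither stationarity nor convergence. The next theorem shows the obstacles to both. Call $H\in\RR_+^{R\times N}$ {\em scattered} if $HH^\top>0$ and, for every $k$, the columns of $H$ whose $k$th entry is zero span a space of dimension $R-1$. For example, $H$ is scattered if its columns include the coordinate vectors and one positive vector.

\begin{thm}\label{thm:vi}
\begin{enumerate}
\item[{\em (i)}] Let $V\ge0$, let $W\ge0$ have rank $R$ with $W^\top W>0$, and let $H=[W^\dagger V]_+$. Then $(W,H)\in\mathrm{VI}(C,\nabla f)$ if and only if $\nabla f(W,H)=0$.
\item[{\em (ii)}] The following holds for Lebesgue-almost every $V\in\RR_+^{M\times N}$. If Algorithm \ref{algo} converges to a pair $(W,H)$ of matrices of rank $R$, and if $R=2$ or $H$ is scattered, then $\nabla f(W,H)=0$.
\end{enumerate}
\end{thm}

Part (i) sharpens the familiar observation that clipping does not solve the constrained subproblem. By continuity, it applies to every accumulation point of rescaled pairs $(W_nS_n,S_n^{-1}H_{n+1})$ at which $W$ has rank $R$ and $W^\top W>0$.

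Part (ii) can exclude all full-rank limits. Take $R=2$ and $V=I+\epsilon X\in\RR^{3\times3}$, where $X>0$ is symmetric, has simple eigenvalues, and has eigenvectors without zero entries. A sum of two terms of the singular value decomposition has the form $I-ww^\top+O(\epsilon)$ for a unit eigenvector $w$. Two entries of $w$ have the same sign, so this sum has a negative entry when $\epsilon$ is small. The same is true for all nearby data matrices. For almost all of them, no starting point leads to a limit with factors of rank two.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:3.1}
Put $\bar A:=A/\sqrt M$ and $\bar B:=B/\sqrt N$. By homogeneity, we may run the algorithm on $\bar V:=V/\sqrt{MN}$, which satisfies $\|\bar V-\bar A\Gamma\bar B\|=\eta$. By (A1) and (A2), the singular values of $\bar A$ and $\bar B$ lie in $[1/\sqrt2,L]$. We write $O_*(t)$ for a quantity of Frobenius norm at most $(KR\chi)^ct$, where $c$ is an absolute constant that does not depend on $c_0$.

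Say that $W$ is in {\em normal form} relative to $\bar A$ if
\begin{align}\label{normal}
W=\bar A(I+F\Gamma^{-1})+Y,\quad\text{where $F$ has zero diagonal and }\bar A^\top Y=0.
\end{align}
Whenever $\bar A^\dagger W$ has a positive diagonal, a unique scaling of the columns puts $W$ in normal form. We first analyze one half-step and then a full step.

\begin{lem}\label{lem:half}
There is an absolute constant $c_2$ with the following property. Let $W$ be as in \eqref{normal}, put $\varepsilon:=\nF F+\nF Y$, and suppose that $\varepsilon+\eta\le\tau(KR\chi)^{-c_2}$. Then $H:=[W^\dagger\bar V]_+$ satisfies
\[
H^\top=\left(\bar B^\top(I+F'\Gamma^{-1})+Y'\right)D,
\]
where $D$ is a scaling, the first factor is in normal form relative to $\bar B^\top$, and
\begin{align}
\nF{F'-\cS_B(F)}&\le8L^3\sqrt\delta\,\nF F+O_*(\varepsilon^2+\eta),\label{half1}\\
\nF{F'}+\nF{Y'}+\nF{D-\Gamma}&=O_*(\nF F+\varepsilon^2+\eta).\label{half2}
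\end{align}
\end{lem}

{\em Proof:}
Since $W=\bar A+O_*(\varepsilon)$, the matrix $W$ has rank $R$ and $W^\dagger=\bar A^\dagger+O_*(\varepsilon)$. Therefore
\[
W^\dagger\bar A=I-W^\dagger(W-\bar A)=I-F\Gamma^{-1}+O_*(\varepsilon^2).
\]
The noise contributes at most $\nF{W^\dagger}\eta$ to $W^\dagger\bar V$. Since $[\cdot]_+$ is nonexpansive,
\begin{align}\label{Hexp}
H=(\Gamma-F)\bar B+P+O_*(\varepsilon^2+\eta),\qquad P:=[(F-\Gamma)\bar B]_+.
\end{align}
Let $y_k^\top$ be the $k$th row of $F$ and $b_j$ the $j$th column of $B$. Then $\sqrt NP_{kj}=[y_k^\top b_j-\Gamma_{kk}B_{kj}]_+$. This vanishes if $B_{kj}\ge\tau$, because $L\nF F\le\tau/\chi$. By (A1), the entries of $P$ with $0<B_{kj}<\tau$ have total Frobenius norm at most $L\sqrt\delta\nF F$.

Let $P^0$ consist of the remaining entries, those with $B_{kj}=0$. The $k$th row of $P^0\bar B^\dagger$ is $(G^{-1}\phi_k(y_k))^\top$, where $G:=\bar B\bar B^\top=\Cov(x)+mm^\top$. Put $\tilde m:=\EE_kx+m_ke_k$ and $\tilde G:=I+\tilde m\tilde m^\top$. Conditions (A2) and (A3) give $\|G-\tilde G\|\le3L\delta$, and hence $\|G^{-1}-\tilde G^{-1}\|\le6L\delta$. The Sherman--Morrison formula and \eqref{T} give
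\[
I_k\tilde G^{-1}\phi_k(y_k)=y_k-T_k(y_k).
\]
Write $H\bar B^\dagger=D+E$, where $D$ is diagonal and $E$ has zero diagonal. Since $\|\phi_k(y_k)\|\le L^2\|y_k\|$, we have shown that
\[
\nF{E^\top-\cS_B(F)}\le\left(6L^3\delta+\sqrt2L\sqrt\delta\right)\nF F+O_*(\varepsilon^2+\eta).
\]
Put $w:=\nF F+\varepsilon^2+\eta$. By \eqref{Hexp}, $H=\Gamma\bar B+O_*(w)$. Thus $D=\Gamma+O_*(w)$ is a scaling, and $E$ and $Y'$ are $O_*(w)$. Finally, $F'=E^\top D^{-1}\Gamma=E^\top+O_*(w^2)$ and $w^2=O_*(\varepsilon^2+\eta)$. $\Box$

\begin{lem}\label{lem:full}
There is $\Lambda_1=(KR\chi)^{c_3}$, with $c_3$ an absolute constant, such that the following holds. Suppose that a rescaling of $W_n$ is in normal form with data $(F_n,Y_n)$, and that $\varepsilon_n:=\nF{F_n}+\nF{Y_n}$ satisfies $\varepsilon_n+\eta\le\tau/\Lambda_1$. Then $H_{n+1}$ and $W_{n+1}$ have rank $R$, and a rescaling of $W_{n+1}$ is in normal form with
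\begin{align*}
\nF{F_{n+1}}&\le(\rho_0+\gamma/8)\nF{F_n}+\Lambda_1(\varepsilon_n^2+\eta),\\
\nF{Y_{n+1}}&\le\Lambda_1(\nF{F_n}+\varepsilon_n^2+\eta).
\end{align*}
\end{lem}

{\em Proof:}
Apply Lemma \ref{lem:half} to $\bar V$. Then apply it to $\bar V^\top$, with the roles of $A$ and $B^\top$ exchanged. For large $c_3$, estimate \eqref{half2} justifies the second application and gives both the rank statement and the bound on $Y_{n+1}$.

Put $\vartheta:=8L^3\sqrt\delta$. For large $c_0$ we have $(2L^2+2)\vartheta\le\gamma/8$. The intermediate matrix $F'$ satisfies $\nF{F'}\le2\nF{F_n}+O_*(\varepsilon_n^2+\eta)$. Since $\cS_{A^\top}$ is $2L^2$-Lipschitz, two applications of \eqref{half1} give
\[
\nF{F_{n+1}-\cS_{A^\top}(\cS_B(F_n))}\le(2L^2+2)\vartheta\nF{F_n}+O_*(\varepsilon_n^2+\eta).
\]
Proposition \ref{prop:contract} now gives the bound on $F_{n+1}$. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:main}:}
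A rescaling of $W_0$ is in normal form with $\varepsilon_0=O_*(d(W_0,A))$. Put
\[
\zeta:=\frac{\gamma}{8\Lambda_1},\qquad z_n:=\nF{F_n}+\zeta\nF{Y_n},
\]
so that $\zeta\varepsilon_n\le z_n\le\varepsilon_n$. Since $\gamma\le K^{-2}\le p$, we have $\rho_0+\gamma/2\le\rho$ once $c_0\ge c_1+1$.

Suppose that $z_n\le\tau\zeta^3$. For large $c_0$, Lemma \ref{lem:full} applies, and $2\Lambda_1\varepsilon_n^2\le\gamma z_n/4$. Hence
\[
z_{n+1}\le(\rho_0+\gamma/4)\nF{F_n}+2\Lambda_1(\varepsilon_n^2+\eta)\le\rho z_n+2\Lambda_1\eta.
\]
For large $c_0$ we also have $z_0+4\Lambda_1\eta/\gamma\le\tau\zeta^3$. Induction then gives, for every $n$,
\[
z_n\le\rho^nz_0+4\Lambda_1\eta/\gamma,\qquad\text{and so}\qquad\varepsilon_n=O_*\left(\rho^nd(W_0,A)+\eta\right).
\]

Write $W_n=\hat W_nS_n$ with $\hat W_n$ in normal form. Let $\hat H_{n+1}^\top$ be the intermediate normal form, and let $D_n,D_n'$ be the scalings from the two applications of Lemma \ref{lem:half}. Then
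\[
H_{n+1}=S_n^{-1}D_n\hat H_{n+1},\quad S_{n+1}=D_n'D_n^{-1}S_n,\quad W_{n+1}H_{n+1}=\hat W_{n+1}D_n'\hat H_{n+1}.
\]
By \eqref{half2}, the matrices $\hat W_{n+1},\hat H_{n+1},D_n,D_n'$ differ from $\bar A,\bar B,\Gamma,\Gamma$ by $O_*(\varepsilon_n+\eta)$. Since $1/\rho\le2/\gamma$, the stated bound follows for large $c_0$. If $\eta=0$, then $D_n'D_n^{-1}=I+O(\rho^n)$, so $S_n$ converges to a scaling at the rate $O(\rho^n)$. This proves the last assertion. $\Box$

\subsection{Proof of Theorem \ref{thm:vi}}\label{subsec:3.2}
We use the following observation. If $W\ge0$ has rank $R$, $v\ge0$, and $z=W^\dagger v$, then
\begin{align}\label{sign}
[z]_+=0\quad\text{implies}\quad z=0.
\end{align}
Indeed, $z\le0$ gives $\|Wz\|^2=z^\top W^\top v\le0$.

(i) Suppose that \eqref{kkt} holds, and let $z$ be a column of $W^\dagger V$. The corresponding column of $\nabla_Hf$ is $W^\top W[z]_-$, so $[z]_+^\top W^\top W[z]_-=0$. Since $W^\top W>0$, one of $[z]_+$ and $[z]_-$ vanishes. By \eqref{sign}, $[z]_-=0$ in either case. Thus $\nabla_Hf=0$, and $W^\top\nabla_Wf=(\nabla_Hf)H^\top=0$. As $\nabla_Wf\ge0$, it vanishes in every row in which $W$ is nonzero. In the other rows it equals $-VH^\top\le0$, so it vanishes there too. The converse is immediate.

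(ii) A full-rank limit is a fixed point of \eqref{als}. At such a point put
\[
Z:=W^\dagger V=H-P,\qquad U:=VH^\dagger=W-Q,
\]
where $P=[Z]_-$ and $Q=[U]_-$. Computing $W^\dagger VH^\dagger$ in two ways gives
\[
E:=I-W^\dagger VH^\dagger=PH^\dagger=W^\dagger Q.
\]
If $E=0$, then $PH^\top=0$ and $W^\top Q=0$. Nonnegativity, \eqref{sign}, and its transpose then give $P=0$ and $Q=0$, that is, $\nabla f=0$. It therefore suffices to exclude $E\ne0$.

We first show that $H$ is scattered if $R=2$ and $E\ne0$. If $HH^\top$ were diagonal, we would have $U\ge0$ and $E=0$. So $HH^\top>0$, and likewise $W^\top W>0$. The matrix $W^\top WE=W^\top Q$ has zero diagonal. Consequently, if one row of $E$ vanishes, so does the other. Both rows of $P$ are thus nonzero, and \eqref{sign} shows that $H$ is scattered.

Now suppose that the matrices $V$ having a full-rank fixed point with $H$ scattered and $E\ne0$ form a set of positive measure. We may fix the supports of $W$ and $H$. For variable $(U,Z)$, let $W$ and $H$ be the restrictions of $U$ and $Z$ to these supports, and define
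\[
\Phi(V,U,Z):=\left(W^\dagger V-Z,\ VH^\dagger-U\right).
\]
All the conditions above are semialgebraic. A semialgebraic set of positive measure has an interior point, and a semialgebraic relation has a semialgebraic selection that is $C^1$ off a set of lower dimension \cite[Chapters 3, 6, and 7]{dries}. On some open set we thus obtain a $C^1$ family $(U(V),Z(V))$ of such fixed points, along which $\Phi=0$.

Differentiating shows that the range of $\partial_V\Phi$ lies in the range of $\partial_{(U,Z)}\Phi$. The latter operator acts between spaces of equal dimension. By scaling invariance, its kernel contains $(US,-SZ)$ for every diagonal $S$. Hence the pairs $(X_1,X_2)$ orthogonal to the range of the full derivative of $\Phi$ form a space of dimension at least $R$.

We compute this space. Varying $V$ gives $(W^\dagger)^\top X_1+X_2(H^\dagger)^\top=0$. With $G:=HH^\top$, it follows that
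\[
X_1=SH,\qquad X_2=-(W^\dagger)^\top SG
\]
for some $S\in\RR^{R\times R}$. Varying $Z$ off the support of $H$ shows that $SH$ vanishes wherever $H$ does. Since $H$ is scattered, $S$ is diagonal. The dimension bound now implies that every diagonal $S$ occurs.

Finally, vary $Z$ in the direction $J_lH$, where $J_l:=e_le_l^\top$. The derivative of $H^\dagger$ in this direction is $-H^\dagger J_l$. Orthogonality gives
\[
0=-(SG)\bullet J_l+(SG)\bullet\left((I-E)J_l\right)=-(SG)\bullet(EJ_l).
\]
Taking $S=J_k$ yields $G_{kl}E_{kl}=0$ for all $k,l$. Since $G>0$, we obtain $E=0$, a contradiction. $\Box$

\section{Factors with arbitrary correlations}\label{sec:4}
We now assume only that $V$ has rank $R$ and an exact nonnegative factorization.

\subsection{Case where $R=2$}\label{subsec:4.1}
Every nonnegative matrix of rank two has an exact nonnegative factorization with $R=2$, and such factorizations correspond to nested segments on a line; see \cite{cohen}. We show that ALS moves the endpoints of such a segment monotonically. For data of higher rank, Problem \eqref{nmf} is NP-hard already when $R=2$ \cite{vandaele}.

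\begin{thm}\label{thm:two}
Let $R=2$, let $V\ge0$ have rank two, and let $W_0\ge0$ be such that $W_0^\top V$ has rank two, as is the case for almost every $W_0$. If $H_1$ has a zero row, so has every $H_n$. Otherwise all iterates have rank two, and $(W_n,H_n)$ converges linearly to a pair $(W_\star,H_\star)\in C$ with $W_\star H_\star=V$.
\end{thm}

\begin{lem}\label{lem:two}
Let $Z$ have rank two and two rows $z_1,z_2$, each with a positive entry. Suppose that $t_1:=\min\{t\ge0\colon z_1+tz_2\ge0\}$ and $t_2:=\min\{t\ge0\colon z_2+tz_1\ge0\}$ exist. Then $H:=[Z]_+$ has rank two, and
\[
ZH^\dagger=\begin{pmatrix}1&-s_1\\-s_2&1\end{pmatrix}\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix},
\qquad ct_i\le s_i\le t_i,\quad1\le d_i\le1+\frac{t_1+t_2}{c},
\]
for some $c>0$. The constant $c$ is uniform over any compact family of such matrices with the same zero columns and bounded $t_1,t_2$.
\end{lem}

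{\em Proof:}
If one entry of a column of $Z$ is negative, the other is positive. Hence either $H=Z$, or $H$ has a column with exactly one nonzero entry and has no zero row. In both cases $H$ has rank two. Let $h_1,h_2$ be its rows, and put $G:=HH^\top$, $\Delta:=\det G$, $r_1:=[z_1]_-\bullet h_2$, and $r_2:=[z_2]_-\bullet h_1$. Then
\[
ZH^\dagger=I-[Z]_-H^\top G^{-1}
=\begin{pmatrix}1+r_1G_{12}/\Delta&-r_1G_{11}/\Delta\\-r_2G_{22}/\Delta&1+r_2G_{12}/\Delta\end{pmatrix}.
\]
The number $\Delta/G_{11}$ is the squared distance from $h_2$ to the span of $h_1$. Therefore
\[
r_1\le t_1\sum_{j\colon Z_{1j}<0}H_{2j}^2\le t_1\Delta/G_{11}.
\]
If $t_1>0$, some nonzero column satisfies $Z_{1j}=-t_1Z_{2j}$, and so $r_1\ge t_1\|Ze_j\|^2/(1+t_1^2)$. The analogous bounds hold for $r_2$. On a compact family as in the statement, $\Delta$ and the norms of the nonzero columns are bounded away from zero. The assertions follow. $\Box$

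\medskip
{\em Proof of Theorem \ref{thm:two}:}
Zero rows persist, so assume that $H_1$ has none. The mapping $W_0^\top$ is injective on the column space $\Pi$ of $V$. Thus $\ell(y):=(1,1)W_0^\top y$ is positive on the nonzero nonnegative vectors of $\Pi$. Parametrize the line $\{y\in\Pi\colon\ell(y)=1\}$ affinely as $y(\xi)$, $\xi\in\RR$. The normalized nonzero columns of $V$ span an interval $[a_1,a_2]$ with $a_1<a_2$. The nonnegative points of the line form an interval $[b_1,b_2]\supset[a_1,a_2]$.

Call $\xi=(\xi_1,\xi_2)$ {\em good} if $\max\{\xi_1,a_1\}<\min\{\xi_2,a_2\}$. Put $Y(\xi):=(y(\xi_1),y(\xi_2))$ and write $V=Y(\xi)Z(\xi)$. A column of $V$ at position $t$ corresponds to a column of $Z(\xi)$ that is a positive multiple of $(\xi_2-t,\,t-\xi_1)^\top$. For good $\xi$, Lemma \ref{lem:two} thus applies to $Z(\xi)$ with
\[
t_1=\frac{[a_2-\xi_2]_+}{a_2-\xi_1}<1,\qquad t_2=\frac{[\xi_1-a_1]_+}{\xi_2-a_1}<1.
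\]
It also applies to $Y(\xi)^\top$, since $\ell(y)=1$ forces $y$ to have a positive entry. The corresponding numbers are
\[
t_1'=\frac{[b_1-\xi_1]_+}{\xi_2-b_1},\qquad t_2'=\frac{[\xi_2-b_2]_+}{b_2-\xi_1},\qquad\text{with }t_1't_2'<1.
\]

Whenever $W_n^\dagger V$ has rank two, define $Y_n$ by $V=Y_nW_n^\dagger V$. Equivalently, the columns of $Y_n$ lie in $\Pi$ and $W_n^\dagger Y_n=I$. Since $W_0^\top Y_0=W_0^\top W_0$, we have $Y_0=Y(\xi^0)S$ for a scaling $S$. Orient the line so that $\xi_1^0<\xi_2^0$. Then $\xi^0$ is good, because $H_1$ has no zero row.

Suppose that $Y_n=Y(\xi)S$ with $\xi$ good. Then $VH_{n+1}^\dagger=Y(\xi)Z(\xi)[Z(\xi)]_+^\dagger S$. By Lemma \ref{lem:two}, its columns are positive multiples of
\[
y(\xi_1)-s_2y(\xi_2)\quad\text{and}\quad y(\xi_2)-s_1y(\xi_1).
\]
Thus $\xi_1$ moves toward $a_1$ if $\xi_1>a_1$, and $\xi_2$ moves toward $a_2$ if $\xi_2<a_2$. Neither passes its target, and otherwise they stay fixed. In particular, $VH_{n+1}^\dagger=Y(\xi')S'$ with $\xi'$ good and $S'$ a scaling.

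The lemma for $Y(\xi')^\top$ shows that $[Y(\xi')]_+^\dagger Y(\xi')$ is invertible, and
\[
Y_{n+1}=Y(\xi')\left([Y(\xi')]_+^\dagger Y(\xi')\right)^{-1}S'.
\]
The columns of this matrix are positive multiples of $y(\xi_1')+s_1'y(\xi_2')$ and $y(\xi_2')+s_2'y(\xi_1')$, with $ct_i'\le s_i'\le t_i'$. Thus $\xi_1'$ moves toward $b_1$ if $\xi_1'<b_1$, and $\xi_2'$ moves toward $b_2$ if $\xi_2'>b_2$. Again neither passes its target, and otherwise they stay fixed.

Let $\xi^\star$ be the projection of $\xi^0$ onto $[b_1,a_1]\times[a_2,b_2]$. All pairs that occur lie in the rectangle with corners $\xi^0$ and $\xi^\star$, which is a compact set of good pairs. The constant in Lemma \ref{lem:two} is uniform there. Each full iteration therefore removes at least a fixed fraction of the distance from each coordinate to its limit, and $\xi^n\to\xi^\star$ linearly. The accompanying scalings are multiplied by $I+O(\|\xi^n-\xi^\star\|)$, so they converge linearly to a scaling $S_\star$. Hence $(W_n,H_n)$ converges linearly to the nonnegative pair $(Y(\xi^\star)S_\star,\,S_\star^{-1}Z(\xi^\star))$, whose product is $V$. $\Box$

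\subsection{Case where $R=3$}\label{subsec:4.2}
Applying the averaging used in \cite{iiduka} to ALS gives
\begin{align}\label{km}
\begin{split}
H_{n+1}&:=\alpha_nH_n+(1-\alpha_n)[W_n^\dagger V]_+,\\
W_{n+1}&:=\beta_nW_n+(1-\beta_n)[VH_{n+1}^\dagger]_+,
\end{split}
\end{align}
where $\alpha_n,\beta_n\in[0,\bar\alpha]$ for some $\bar\alpha<1$. Algorithm \ref{algo} is the case $\bar\alpha=0$.

\begin{thm}\label{thm:three}
Let $R=3$ and $M=N=6$.
\begin{enumerate}
\item[{\em (i)}] There is a positive matrix $V=W_\star H_\star$ of rank three, with $(W_\star,H_\star)\in C$, such that every neighborhood of $W_\star$ contains a nonempty open set of starting points for which Algorithm \ref{algo} gives $\operatorname{rank}(W_nH_n)\le2$ for all large $n$.
\item[{\em (ii)}] There are $\kappa>0$ and a matrix $V$ of rank three, whose exact nonnegative factorization is unique up to scaling and permutation, with the following property. For any parameters in \eqref{km}, there are starting points in $C$ arbitrarily close to that factorization for which $\nF{V-W_nH_n}\ge\kappa$ for some $n$.
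\end{enumerate}
\end{thm}

{\em Proof:}
Let $J$ be the permutation matrix that exchanges the first two of three coordinates. For symmetric $V$, put $\Psi(X):=[V(X^\dagger)^\top J]_+$. With $W_n=X_{2n}$ and $H_n=JX_{2n-1}^\top$, Algorithm \ref{algo} becomes $X_{j+1}=\Psi(X_j)$. Define
\[
X(s,t):=\begin{pmatrix}1&0&1+s\\2&2-t&3+2s\\2&3-t&3+2s\end{pmatrix},\quad
A:=X(0,0),\quad
V_0:=AJA^\top=\begin{pmatrix}1&5&6\\5&17&19\\6&19&21\end{pmatrix}.
\]
Every $X(s,t)$ has determinant $-1$.

(i) Put $r:=s+t+st$. Direct multiplication gives
\[
V_0=\left(X(t,s+2r)-re_1e_2^\top\right)JX(s,t)^\top.
\]
For the data $V_0$ and $s,t\ge0$, we therefore have $\Psi(X(s,t))=[X(t,s+2r)]_+$. Start from $X(0,t_0)$ with $t_0>0$, and put
\[
t_{-1}:=0,\qquad t_{j+1}:=3t_{j-1}+2t_j+2t_{j-1}t_j.
\]
Then $X_j=X(t_{j-1},t_j)$ as long as $t_j\le2$. The number $t_j$ is a polynomial in $t_0$ that vanishes at zero, and $t_{j+1}\ge2t_j$. For each $j\ge1$ we can thus choose $0<t_0\le2^{1-j}$ so that $t_j=3/2$. Then $t_{j+1}>3$, and the whole second column of $X_{j+1}$ is strictly negative before clipping. This component vanishes and never returns.

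To obtain a $6\times6$ example, repeat each row and each column of $V_0$, and each row of the starting matrix. The iterates are repeated in the same way. The first $j+1$ half-steps are continuous near this starting point, because the matrices being pseudoinverted have full rank. Strict negativity therefore persists for all nearby starting points.

(ii) Put $A_\epsilon:=\binom{A}{\epsilon I}$ and $V:=A_\epsilon JA_\epsilon^\top$, where $\epsilon>0$ will be small. Both factors are separable in the sense of \cite{donoho}. In any exact factorization, $W=A_\epsilon Q$ for some $Q$. The lower right block of $V$ is $\epsilon^2J$, so $Q$ and $Q^{-1}$ are both nonnegative. Hence $Q$ is a scaled permutation matrix, which proves uniqueness.

For $D=\binom{D_1}{D_2}\in\RR^{6\times3}$, define
\[
\iota(D_1):=-AJ(A^{-1}D_1)^\top J,\quad\lambda(D):=-\iota(D_1)_{12},\quad|D|:=\nF{A^{-1}D_1}+\nF{D_2}.
\]
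The linear mapping $\iota$ is an involution and preserves $\nF{A^{-1}\cdot}$. Since $A^{-1}e_1=(3,0,-2)^\top$, we have
\begin{align}\label{gain}
-\iota(e_1e_2^\top)_{12}=3,\qquad\nF{A^{-1}e_1e_2^\top}<4.
\end{align}
Consider the convex cone $\mathcal K:=\{D\colon(D_1)_{12}=0,\ |D|\le5\lambda(D)\}$. For $X=A_\epsilon+D$ we have $X^\dagger A_\epsilon=I-X^\dagger D$ and $X^\dagger=(A^{-1},0)+O(\epsilon+|D|)$. Consequently,
\[
V(X^\dagger)^\top J=A_\epsilon+\binom{\iota(D_1)}{0}+O\left((\epsilon+|D|)|D|\right).
\]
Let $0\ne D\in\mathcal K$, with $\epsilon$ and $|D|$ small. In the upper block of this matrix, exactly the $(1,2)$ entry is negative. In the lower block, clipping does not increase the distance to $\epsilon I$. Thus $D':=\Psi(X)-A_\epsilon$ has $(1,2)$ entry zero, and
\[
D'=\binom{\iota(D_1)+\lambda(D)e_1e_2^\top}{0}+O\left((\epsilon+|D|)\lambda(D)\right).
\]
By \eqref{gain}, we can fix $\epsilon,r_0>0$ such that, whenever $D\in\mathcal K$ and $\lambda(D)\le16r_0$,
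\begin{align}\label{cone}
2\lambda(D)\le\lambda(D')\le4\lambda(D),\qquad|D'|\le10\lambda(D),\qquad\text{and so }D'\in\mathcal K.
\end{align}

Start \eqref{km} from $X_{-1}=X_0=\binom{X(0,t)}{\epsilon I}$ with $t>0$ small. The deviation from $A_\epsilon$ lies in $\mathcal K$, since $\lambda=t$ and $|D|=\sqrt2\,t$. Put $\lambda_j:=\lambda(X_j-A_\epsilon)$. Each $X_{j+1}$ is a convex combination of $X_{j-1}$ and $\Psi(X_j)$. As long as \eqref{cone} applies, the deviations stay in $\mathcal K$ and
\[
(2-\bar\alpha)\min\{\lambda_{j-1},\lambda_j\}\le\lambda_{j+1}\le4\max\{\lambda_{j-1},\lambda_j\}.
\]
There is therefore an $n$ with $r_0\le\max\{\lambda_{2n-1},\lambda_{2n}\}\le16r_0$.

It remains to bound the residual from below. For $D,E\in\mathcal K$, the upper left block of $(A_\epsilon+D)J(A_\epsilon+E)^\top-V$ is
\[
\left(D_1-\iota(E_1)\right)JA^\top+O(|D||E|),
\]
and the $(1,2)$ entry of $D_1-\iota(E_1)$ is $\lambda(E)$. Transposition exchanges $D$ and $E$. Hence $\nF{V-W_nH_n}\ge cr_0-c'r_0^2$ for absolute constants $c,c'>0$. This lower bound is positive if $r_0$ was chosen small enough. $\Box$

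\section{Conclusion and future work}\label{sec:5}
Projected ALS converges locally and linearly to exact factorizations with admissible factors, although it is not a descent method. Under small noise it remains close to the true factors, but its limits are stationary only in the restricted circumstances of Theorem \ref{thm:vi}. For data of rank two no condition on the factors is needed. In rank three, uniqueness of the factorization does not ensure stability.

Three questions remain open. First, Theorem \ref{thm:main} is local, and we do not know the probability that a random starting point reaches its neighborhood. Second, we have not optimized the polynomial dependence on $R$ in the rate, the neighborhood, or the sample size. Third, for noisy data the theorem gives only an error bound. It would be useful to know when the products $W_nH_n$ themselves converge.

\end{document}
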